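# Finding Adam in adversarially corrupted trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study root finding in a uniform random recursive tree on $n$ vertices after an adversary, who sees the tree, has inserted at most $a$ and deleted at most $b$ edges at every vertex. For fixed $a\ge0$, $b\ge2$ and a fixed error probability, we prove that the smallest confidence set for the root has size $(\log\log n)^{(a+b)/\log 2+o(1)}$. The upper bound holds for all $a,b$ and is attained by an iterated degree filter. Confidence sets of bounded size also fail to exist when the adversary may only insert a graph of maximum degree two, in contrast with the independent noise studied by Devroye, Lugosi and Maitra. For growing budgets with $b\ge2$ and $a=O(b)$, we determine the order of the logarithm of the optimal size.

## 1 Introduction

Network archaeology asks what a single snapshot of a growing network reveals about its history. Its basic problem is to find the first vertex. Bubeck, Devroye and Lugosi [5] proved that in a uniform attachment tree one can name a set of vertices that contains the root with probability $1-\varepsilon$ and whose size does not depend on the size of the tree. The optimal size is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, by [5] and the work of Addario-Berry, Fontaine, Khanfir, Langevin and Têtu [1]. Bounded confidence sets also exist in several models with cycles [4].

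How much of this survives errors in the data? Crane and Xu [6] proposed to observe the tree together with an independent Erdős–Rényi graph. Devroye, Lugosi and Maitra [8] proved their conjecture that bounded confidence sets exist when the noise has mean degree $o(\log n)$. They also treated a random perfect matching and outlined an extension to random regular graphs. Bhamidi and Sakanaveeti [3] gave a different proof for constant mean degree.

The method of [8] has two steps. The first keeps the vertices of high degree. It needs only a bound on the maximum degree of the noise, and confines the root to $n^\alpha$ vertices for any fixed $\alpha>0$. The second uses the randomness of the noise to show that certain subtrees are exchangeable. This raises the question of whether a degree bound is enough by itself. It is the question one faces when the errors are not known to be independent of the network.

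We show that the answer is no. When at least two deletions per vertex are allowed, we also find the exact price of dropping independence. With a fixed budget of errors at each vertex, the optimal confidence set grows as an explicit power of $\log\log n$. Bounding the changes at each vertex is the convention of local resilience [10]. To our knowledge, it has not been studied for root finding.

### 1.1 Model definition and main results

The uniform random recursive tree (URRT) $\mathcal T_n$ has vertex set $[n]$ and root $1$. Each vertex $i\ge2$ independently chooses a uniform parent in $[i-1]$.

**Definition 1.1.** A graph $H$ on the vertex set of a tree $T$ is an *$(a,b)$-corruption* of $T$ if $H\setminus T$ has maximum degree at most $a$ and $T\setminus H$ has maximum degree at most $b$. An *adversary* is a possibly randomized map from labeled trees to their $(a,b)$-corruptions. A *finder of size $K$* sees the corrupted graph without its labels and outputs at most $K$ vertices, possibly at random.

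Let $K_n(a,b,\varepsilon)$ be the least $K$ for which some finder of size $K$ outputs the root of $\mathcal T_n$ with probability at least $1-\varepsilon$ against every adversary.

**Theorem 1.2.** Fix integers $a\ge0$ and $b\ge2$, and $\varepsilon\in(0,1)$. As $n\to\infty$,
$$K_n(a,b,\varepsilon)=(\log\log n)^{(a+b)/\log 2+o(1)}.$$

The upper bound holds for all budgets. Write
$$\Delta=a+b,\qquad J_n(\Delta)=\log_2\Big(2+\frac{\log\log n}{\log(\Delta+1)}\Big).$$

**Theorem 1.3.** There is a universal constant $C$ such that, for all $n\ge3$, $\varepsilon\in(0,1)$ and $a,b\ge0$ with $\Delta\ge1$,
$$K_n(a,b,\varepsilon)\le\varepsilon^{-C}\exp\big(\Delta(J_n(\Delta)+C)\big).$$
The finder runs in time $O\big(J_n(\Delta)(n+|E(H)|)\big)$.

**Theorem 1.4.** Fix $\varepsilon\in(0,1)$, and let $a\ge0$ and $b\ge2$ depend on $n$.

1. If $a=O(b)$, then $\log K_n(a,b,\varepsilon)=\Theta(\min\{\Delta J_n(\Delta),\log n\})$. In particular, $K_n(a,b,\varepsilon)=n^{o(1)}$ if and only if $\Delta=o(\log n)$.
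2. If $b=(\log n)^{o(1)}$, then $\log K_n(0,b,\varepsilon)\sim bJ_n(b)$.

The noise in [3, 6, 8] only adds edges. Bounded confidence sets fail in that setting too, once the added edges may depend on the tree.

**Theorem 1.5.** For every fixed $\varepsilon\in(0,1)$, we have $K_n(2,0,\varepsilon)\to\infty$.

**Remark 1.6.** Bounded confidence sets therefore do not exist whenever $\max(a,b)\ge2$. We do not determine the growth rate for $b\le1$, and we do not decide boundedness when $\max(a,b)=1$.

Here is the heuristic behind the rate. In continuous time the tree has age about $\log n$, and every vertex has children at rate one. Inserting or deleting one child per vertex shifts the apparent age by about one for each generation that the statistician consults.

A unit discrepancy in each of $N$ Poisson processes becomes invisible when it is spread over windows of length much larger than $N$. These windows contain about $N^2$ children, which form the next generation. After $\log_2\log\log n$ squarings, the windows are as long as the whole history. Ages are thus uncertain by $\Delta\log_2\log\log n$. Since about $e^s$ vertices are born by time $s$, this gives the rate in Theorem 1.2.

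Our finder iterates the degree filter of [8] along these scales. For the lower bounds, we couple trees of different ages so that they differ by the deletion of a matching. We then hide the removed subtrees among other subtrees of similar size.

**Notation.** We write $\Gamma_d$ for a sum of $d$ independent standard exponentials and $\preceq$ for stochastic order. Distances between laws are in total variation. Laws of trees are laws of rooted isomorphism classes. A coupling can be applied to a given configuration in either direction, by sampling from the conditional law. Constants $C$ may change from line to line and may depend on the parameters $\sigma$ and $\eta$ introduced below.

**Organization of the paper.** Section 2 collects preliminary results, and Section 3 proves Theorem 1.3. Section 4 constructs the main coupling. Section 5 completes the proofs of Theorems 1.2 and 1.4, and Section 6 proves Theorem 1.5. Section 7 discusses open problems.

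## 2 Preliminary results

### 2.1 Yule trees

In a *Yule tree*, each vertex has children at the times of an independent unit Poisson process started at its birth. Let $P_t$ be the law of the tree at age $t$. Its size is geometric with mean $e^t$, and given its size it is a URRT [2]. Comparing the geometric laws gives
$$P_{t-x}\le e^xP_t\qquad(0\le x\le t).\tag{2.1}$$
Stopped at the birth time $\zeta_n$ of its $n$-th vertex, the tree is $\mathcal T_n$. The geometric law also gives
$$\mathbb P(\zeta_n\le\log n-x)\le e^{-x},\qquad \mathbb P(\zeta_n>\log n+x)\le e^{-x}.\tag{2.2}$$

**Lemma 2.1.** Let $T$ be a random rooted tree that is a URRT given its size. Let $H$ be a random $(a,b)$-corruption of $T$. Suppose that every finder of size $K$ applied to $H$ succeeds with probability less than $(1-\varepsilon)\mathbb P(|T|\le n)$. Then $K_n(a,b,\varepsilon)>K$.

*Proof.* Condition on $|T|\le n$. Continue uniform attachment until there are $n$ vertices, and add the new edges to both $T$ and $H$. The extended tree has the law of $\mathcal T_n$. The conditional law of the extended graph given that tree defines an adversary. The extension can be simulated from $H$ alone, so a finder for the extended graph gives a finder for $H$. ∎

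### 2.2 Cores, crowns and debris

Let a Yule tree be born at time $x$ and observed at time $L\ge x+M$. We define its *core* recursively. It contains the root and all children of the root born before $x+M$. For every other core vertex, consider its children born before $x+M$. The first two are cut off, and the others belong to the core.

The subtrees that are cut off are the *debris*. The *crown* of a core vertex consists of that vertex, its children born after $x+M$, and their descendants.

The law of the core does not depend on $x$. Given the core and the birth times $x_i$ of the debris, the crowns and debris trees are independent. Each crown has law $P_{L-x-M}$, and the debris trees have laws $P_{L-x_i}$.

**Lemma 2.2.** We have $\mathbb E|\mathrm{core}|\le Ce^{0.47M}$ and $\mathbb E\sum_ie^{-0.47(x_i-x)}\le C$.

*Proof.* The $j$-th child of a vertex is born after a time $\Gamma_j$, and $\mathbb Ee^{-0.47\Gamma_j}=1.47^{-j}$. Moreover,
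$$\sum_{j\ge3}1.47^{-j}=\frac1{0.47\cdot1.47^2}<1.\tag{2.3}$$
Let $t_v$ be the birth time of $v$. Summing over generations gives $\mathbb E\sum_{v\in\mathrm{core}}e^{-0.47(t_v-x)}\le C$. Both claims follow. ∎

### 2.3 A pool of subtrees

Fix $\eta\in(0,1/100)$. Let $B$ be a Yule tree born at time $t_0$ and observed at time $L$. Mark its edges independently with probability $\eta$.

A marked edge from $v$ to a child $w$ is *detachable* if, for some integer $k\in[t_0+2,L-1]$, the vertex $v$ is born in $[k-1,k)$ and $w$ is its only child born in $[k,k+1)$. The *skeleton* is the root component after the detachable edges are removed. It is recorded with its birth times.

A *site of class $k$* is a skeleton vertex born in $[k-1,k)$ with no skeleton child born in $[k,k+1)$. Given the skeleton, each site independently carries a detached subtree with probability $p=\eta/(1+\eta)$. These subtrees are independent Yule trees, born at uniform times in $[k,k+1)$. Their law is therefore
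$$\nu_k=\int_k^{k+1}P_{L-y}\,dy.$$

Let $n_k$ be the number of sites of class $k$. The skeleton is *$k_0$-regular* if $n_k\ge e^{(1-2\eta)k}$ for all $k_0\le k\le L-1$. The probability of this event tends to one as $k_0\to\infty$, uniformly in $L$.

To see this, note that the skeleton contains the unmarked cluster of the root, which is a Yule tree of rate $1-\eta$. Almost surely, the number of births in this cluster during $[k-1,k)$ is eventually of order $e^{(1-\eta)k}$. Each of these vertices independently has no child in $[k,k+1)$ with probability $e^{-1}$. The claim follows from the Borel–Cantelli lemma.

The *pool* $\mathscr P$ lists the content of each site of even class. The content is either a rooted tree or nothing. Let $Q$ be the law of the pool given the skeleton. The pool can absorb extra trees almost without a trace.

**Lemma 2.3.** Condition on a $k_0$-regular skeleton. Let $\Xi$ be any random data, and let $x_1,\dots,x_m\in[k_0+3,L]$ be a random finite list. Given these, let $Y_i\sim P_{L-x_i}$ be independent. Suppose that all of this is independent of $\mathscr P$.

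Then the $Y_i$ can be put at vacant sites so that the resulting pool $\mathscr P'$ satisfies
$$d_{\rm TV}\big((\Xi,\mathscr P'),(\Xi,\mathscr P)\big)\le C\,\mathbb E\sum_ie^{-0.49x_i}.$$
A failure to find a vacant site is included in this bound.

*Proof.* By conditioning and the triangle inequality, it suffices to insert one tree with a fixed birth time $x$. Let $k$ be the even integer with $k+1\le x<k+3$. Use a uniformly chosen vacant site of class $k$. By (2.1), $g=dP_{L-x}/d\nu_k\le e^3$.

The density of the new pool with respect to $Q$ is $X_1/X_2$, where
$$X_1=\frac1{pn_k}\sum_{z\text{ occupied}}g(Y_z),\qquad X_2=\frac{V+1}{(1-p)n_k}.$$
Here the sum runs over sites of class $k$, $Y_z$ is the tree at $z$, and $V$ counts the vacant sites of class $k$. The distance is
$$\mathbb E_Q(1-X_1/X_2)^+\le\mathbb E_Q|X_1-1|+\mathbb E_Q|X_2-1|\le Cn_k^{-1/2}\le Ce^{-0.49x}.\qquad∎$$

## 3 Root finding by iterated filtering

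In this section we prove Theorem 1.3.

### 3.1 Rich vertices

Fix positive integers $\mathbf d=(d_1,\dots,d_J)$. Every vertex of a rooted tree is *$0$-rich*. A vertex is *$j$-rich* if at least $d_j$ of its children are $(j-1)$-rich. Let $\tau_j$ be the age at which the root of a Yule tree becomes $j$-rich.

**Proposition 3.1.** We always have $\tau_J\preceq d_1+\dots+d_{J-1}+\Gamma_{d_J}$. Moreover, there is a universal $d_*$ with the following property. If $d_j\ge d_*$ for all $j$, and $d_j\ge\sqrt{d_{j-1}}\log d_{j-1}$ for $j\ge2$, then
$$\mathbb Ee^{-\tau_J}\le2\exp\Big(-\sum_{j<J}(d_j-1/d_j)\Big).$$

*Proof.* Let $F_j$ be the distribution function of $\tau_j$, and put
$$m_j=\mathbb E\tau_j,\qquad\Lambda_j(t)=\int_0^tF_j=\mathbb E(t-\tau_j)^+.$$
The times at which the children of the root become $(j-1)$-rich form a Poisson process with cumulative intensity $\Lambda_{j-1}$. Hence we may write $\Lambda_{j-1}(\tau_j)=\Gamma_{d_j}$. Since $\Lambda_{j-1}(t)\ge t-m_{j-1}$,
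$$\tau_j\le m_{j-1}+\Gamma_{d_j}.\tag{3.1}$$
This gives $m_j\le d_1+\dots+d_j$ and proves the first claim.

We next show that all $F_j$ and $\Lambda_j$ are log-concave. The function $F_0=\mathbf 1_{[0,\infty)}$ is log-concave, and so is the primitive of any log-concave function [9]. Also,
$$F_j(t)=\mathbb P\big(\log\Gamma_{d_j}\le\log\Lambda_{j-1}(t)\big).$$
The distribution function of $\log\Gamma_{d_j}$ is increasing and log-concave, because its density is log-concave. So log-concavity of $\Lambda_{j-1}$ implies that of $F_j$.

We now prove by induction that
$$m_j\ge m_{j-1}+d_j-1/d_j,\qquad\mathbb Ee^{-\tau_j}\le2e^{-m_{j-1}},\tag{3.2}$$
which implies the second claim. Put $d=d_j$, $t_0=m_{j-1}+d/4$ and $y_0=\Lambda_{j-1}(t_0)$. Then
$$y_0=d/4+\mathbb E(\tau_{j-1}-t_0)^+.$$

For $j\ge2$, let $d'=d_{j-1}$. By (3.1) and the induction hypothesis, $\tau_{j-1}-m_{j-1}\preceq\Gamma_{d'}-d'+1$. Chernoff's bound gives
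$$\mathbb P(\Gamma_{d'}>d'+u)\le\exp\Big(-\frac{u^2}{2(d'+u)}\Big).$$
The fraction is convex in $u$ and vanishes at $0$. At $u=d/4-1$ it is at least $(\log d)^2/100$, by the hypothesis on $d$ and $d'$. Thus, for large $d_*$,
$$F_{j-1}(t_0)\ge2/3,\qquad y_0\le d/4+1/(2d)\le d/3.$$
These inequalities are trivial for $j=1$.

For $t\ge t_0$ we use $\Lambda_{j-1}'\le1$. For $t<t_0$ we use the tangent to $\log\Lambda_{j-1}$ at $t_0$, whose slope is at least $2/d$. Together they give
$$\tau_j\ge t_0+(\Gamma_d-y_0)^+-W,\qquad W=\tfrac d2\log^+(y_0/\Gamma_d).$$
Finally,
$$\mathbb E(e^W-1)\le y_0^{d/2}\,\mathbb E\Gamma_d^{-d/2}\le\Big(\frac{d/3}{d/2-1}\Big)^{d/2}\le\frac1{2d}.$$
Hence $\mathbb EW\le1/(2d)$ and $\mathbb Ee^W\le2$. Both parts of (3.2) follow. ∎

### 3.2 Proof of Theorem 1.3

Put $L=\log n$, $x=\log(4/\varepsilon)$ and $D=\Delta+d_*$, where $d_*$ is a sufficiently large integer. If $L<20(D+x)$, the finder outputs all vertices, which meets the bound. Assume the opposite.

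**The thresholds.** Set
$$y_1=\lceil L\rceil,\qquad y_{j+1}=\max\{\lceil\sqrt{y_j}\log y_j\rceil,D\}.$$
Let $J$ be the first index with $y_J=D$. For $z_j=\log y_j$ and $j\le J-2$, we have $z_j/2\le z_{j+1}\le z_j/2+\log z_j+1$. It follows that $z_j-4\log z_j$ at least halves at each of these steps. It stays above $\frac12\log D$, so $J\le J_n(\Delta)+4$.

Take $d_j=y_j$ for $j\ge2$. Let $d_1$ be the largest integer such that
$$\sum_{j<J}(d_j+\Delta)\le L-4D-3x.\tag{3.3}$$
For $j\le J-2$ we have $y_{j+1}\le y_j/100$. Hence $L/2\le d_1\le y_1$ and $\sum_j1/d_j\le1$. Both parts of Proposition 3.1 apply to $\mathbf d$.

**The finder.** Call every ordered pair of distinct vertices *$0$-good*. Call $(u,v)$ *$j$-good* if $v$ has at least $d_j+a$ neighbors $w\ne u$ in $H$ for which $(v,w)$ is $(j-1)$-good.

Let $S$ be the set of vertices $v$ with at least $d_J+a+1$ neighbors $w$ for which $(v,w)$ is $(J-1)$-good. Only pairs that are edges of $H$ need to be computed, and each level takes linear time.

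**Comparison with the tree.** Let $u$ be the parent of $v$ in $\mathcal T_n$. At most $a$ neighbors of $v$ other than $u$ are not children of $v$, and at most $b$ children of $v$ are not neighbors. Induction on $j$ gives two implications, for every corruption:

- If $(u,v)$ is $j$-good, then $v$ is $j$-rich for $\mathbf d$.
- If $v$ is $j$-rich for $(d_1+\Delta,\dots,d_J+\Delta)$, then $(u,v)$ is $j$-good.

Consequently, every vertex of $S$ is $J$-rich for $\mathbf d$. Also, the root is in $S$ if it is $J$-rich for
$$(d_1+\Delta,\dots,d_{J-1}+\Delta,\ D+\Delta+1).$$

**Coverage.** We have $\mathbb P(\Gamma_{D+\Delta+1}>4D+2x)\le e^{-x}$. By Proposition 3.1, (3.3) and (2.2), the root is in $S$ with probability at least $1-2e^{-x}$.

**Size.** The expected number of vertices that are $J$-rich for $\mathbf d$ at time $t$ is
$$F_J(t)+\int_0^te^sF_J(t-s)\,ds\le e^t\,\mathbb Ee^{-\tau_J}.$$
At $t=L+x$, Proposition 3.1 and the maximality of $d_1$ bound this by $2\exp(\Delta J+4D+4x+2)$. By Markov's inequality and (2.2), with probability at least $1-2e^{-x}$,
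$$|S|\le2\exp(\Delta J+4D+5x+2).$$
The finder outputs $S$ if this bound holds, and nothing otherwise. Its error probability is at most $4e^{-x}=\varepsilon$. ∎

## 4 Changing the age of a Yule tree

Fix $\sigma\in[1/2,1)$. All lower bounds rest on the following coupling.

**Proposition 4.1.** Condition on a $k_0$-regular skeleton. Let $J\ge1$ be an integer, $0\le\rho\le\sigma J$, $0<\delta<1$ and $x\ge k_0+3$. Suppose that
$$L-x\ge(CJ/\delta)^{2^{J+6}}.\tag{4.1}$$
Then there is a coupling of $(Y,\mathscr P)\sim P_{L-x}\otimes Q$ and $(Y',\mathscr P')\sim P_{L-x-\rho}\otimes Q$ with the following property. Outside an event of probability $2\delta+e^{CJ-0.49x}$:

- $Y'$ is the root component of $Y$ after deleting a matching that does not cover the root;
- $\mathscr P'$ is obtained from $\mathscr P$ by putting the other components at vacant sites.

### 4.1 Shifting a Poisson process with one deletion

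A Poisson process can be shifted left by $r$ by deleting its points in $(0,r)$, but there may be several of them. We need a shift that never deletes more than one point.

**Lemma 4.2.** Let $0<r\le\sigma$. There are two unit Poisson processes $\Pi,\Pi'$ on $(0,\infty)$ and a random time $\tau>r$ with the following properties.

1. $\Pi'$ is obtained from $\Pi$ by deleting at most one point of $(0,\tau)$ and moving every other point $x$ to $x-\pi(x)$, where $\pi(x)=r\min(x/\tau,1)$.
2. $\mathbb E\tau\le Cr$.
3. For every Borel set $A\subset(0,r)$, the expected number of points $x<\tau$ with $\pi(x)\in A$ is at most $C|A|$.

We call $\pi(x)$ the *progress* of $x$, and we call the points below $\tau$ *slow*.

*Proof.* Write $\sigma=e^{-2\lambda}$ and put $c=e^{-\lambda}/r\ge e^\lambda$. Let $N$ be the counting function of $\Pi$, and let $X(t)=ct-N(t)$. Take an independent variable $Z$ with density $f(z)=\lambda e^{1-\lambda z}\mathbf 1_{\{z\ge1/\lambda\}}$, and set
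$$\tau=\sup\{t:X(t)\le Z\}.$$

We use a standard last-passage decomposition. The process $X$ tends to infinity, has slope $c$, and jumps only downward. Its last passage times at positive levels are thus the times $t$ with $X(t+u)>X(t)>0$ for all $u>0$. On this set of times the level is $z=X(t)$, and $dz=c\,dt$.

Let $\Phi$ and $\Psi$ be nonnegative functionals of the past and the shifted future. Changing variables and using independent increments gives
$$\mathbb E\big[\Phi(\tau,\Pi|_{(0,\tau)})\,\Psi(\Pi|_{(\tau,\infty)}-\tau)\big]
=c\int_0^\infty\mathbb E\big[f(X(t))\,\Phi(t,\Pi|_{(0,t)})\big]\,dt\ \cdot\ \mathbb E\big[\Psi(\Pi);\,X(u)>0\ \forall u>0\big].$$
So, given $\tau=t$, the points before and after $t$ are independent. The points before $t$ are i.i.d. uniform given their number $k$. This number is Poisson with mean $\ell=e^\lambda t$, conditioned on $k\le ct-1/\lambda$.

Put $q=r/t$. Since $ct\ge1/\lambda$, we have $q\le\lambda<1$. Let $k'$ be the number of points in $(r,t)$. It is a binomial thinning of $k$ with retention probability $1-q$.

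We claim that $k\preceq k'+1$ given $\tau=t$. This is equivalent to
$$\mathbb P(k'<j\le k)\le\mathbb P(k=j)\qquad\text{for all }j\ge1.$$
Both sides vanish if $j>ct-1/\lambda$. For the other $j$, it suffices to prove the inequality without the conditioning $k\le ct-1/\lambda$. The left side is then $\mathbb P(\ell(1-q)<\Gamma_j\le\ell)$, and its ratio to the right side is
$$\int_0^qj(1-u)^{j-1}e^{u\ell}\,du\le e^q\int_0^1\alpha e^{v(\beta-\alpha)}\,dv.$$
Here $\alpha=qj\le rc=e^{-\lambda}$ and $\beta=q\ell=re^\lambda\le e^{-\lambda}$. The integrand is increasing in $\alpha$ and $\beta$ on $[0,1]$, so it is at most $e^{-\lambda}$. The ratio is therefore at most $e^{q-\lambda}\le1$, as claimed.

Since also $k'\le k$, the quantile coupling gives $k''\in\{k-1,k\}$ with the conditional law of $k'$. If $k''=k-1$, delete a uniformly chosen slow point. Move all remaining points as in (1). Given $\tau$, the result has the same law as $\Pi|_{(r,\infty)}-r$. It is therefore a unit Poisson process.

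For (2), note that $c\tau$ is the last passage time of $u-N(u/c)$ at level $Z$. The rate of $N(\cdot/c)$ is at most $e^{-\lambda}<1$, so $\mathbb E(c\tau)\le C$. For (3), the slow points have mean density at most $e^\lambda$ given $\tau$. The expected count is thus at most $e^\lambda|A|\,\mathbb E\tau/r$. ∎

### 4.2 Proof of Proposition 4.1

Measure time from the birth of the root, and let the Yule tree grow forever. We delete some children and give each remaining vertex $v$ a *delay* $r_v\ge0$. Its birth time $t_v$ is replaced by $t_v+r_v$.

The root has delay $\rho$ and *level* $J+1$. Any other vertex has level $\lceil r_v/\sigma\rceil$. For a large constant $R_0$, put
$$R=R_0J^3/\delta^2,\qquad u_{J+1}=1,\qquad u_k=R^2u_{k+1}^2,\qquad h_k=Ru_k.$$
Then $u_k\le R^{2^{J+1}-2}$ for $1\le k\le J+1$.

**The construction.** The subtree of a vertex with delay zero is left unchanged. At a vertex of level $k$ with delay $r>0$, we transform the birth times of its children, measured from its own birth, in two steps.

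1. Apply Lemma 4.2 with parameter $\bar r=\min(r,\sigma)$. At the root, skip this step and take $\bar r=0$.
2. Put $r'=r-\bar r$, and move each resulting point $y$ to $y-r'\min(y/h_k,1)$.

The final points are the new birth times of the children, measured from the new birth time of their parent. A child with progress $\pi$ thus has delay
$$r-\pi-r'\min(y/h_k,1)\ge0.$$
A child that is not slow has a lower level than its parent, and it has delay zero if $y\ge h_k$.

We call the deleted subtrees *offcuts*. The deleted edges form a matching that avoids the root. The construction never inspects the offcuts. Given their birth times and the new tree, they are therefore independent Yule trees.

**The number of delayed vertices.** Let $N_k$ be the expected number of vertices of level $k$. A descending chain within one level uses only slow children and has total progress less than $\sigma$. By Lemma 4.2(3), the expected number of such chains from a given vertex is at most $\sum_mC^m/m!=e^C$.

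A vertex of level $i$ has on average at most $h_i+C$ delayed children. Downward induction from $N_{J+1}=1$ gives
$$N_k\le e^C\sum_{i>k}N_i(h_i+C)\le4e^CRu_{k+1}^2\le u_k.$$

**The new tree is nearly a Yule tree.** Reveal the offspring processes of the new tree one at a time, with parents before children. Given the past, the process at a vertex of level $k\ge1$ is Poisson. Its intensity is $h_k/(h_k-r')$ on $(0,h_k-r')$ and $1$ afterward. Its relative entropy with respect to a unit Poisson process is
$$h_k\log\frac{h_k}{h_k-r'}-r'\le\frac{r'^2}{h_k-r'}\le\frac{2J^2}{h_k}.$$
Vertices of level zero contribute nothing.

By the chain rule and convexity, the relative entropy of the new tree with respect to a Yule tree born at time $\rho$ is at most
$$\sum_k\frac{2J^2N_k}{h_k}\le\frac{2J^2(J+1)}R\le\delta^2.$$
By Pinsker's inequality, the two laws are within distance $\delta$.

**All changes occur before the observation time.** A delayed or deleted child of $v$ is born within time $\tau_v+h+1$ of $v$. Here $\tau_v$ comes from Lemma 4.2, with $\tau_v=0$ at the root, and $h$ is the window length used at $v$.

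Consider the latest birth time, old or new, of a delayed vertex or an offcut. Its mean is at most
$$J+\sum_ku_k(h_k+C)\le R^{2^{J+3}}.$$
By (4.1) and Markov's inequality, it is below $L-x$ with probability at least $1-\delta$. On this event, the new tree at time $L-x$ is exactly the old tree at that time with the offcuts removed.

**There are few early offcuts.** Give each delayed vertex $v$ the weight $\exp(-0.49t_v+\mu r_v)$, and suppose that $v$ is not the root. Each delayed child of $v$ either is slow or has progress $\sigma$. The expected total weight of these children, divided by the weight of $v$, is at most
$$\frac C\mu+\frac{e^{-\mu\sigma}}{0.49}.$$
This is at most $1/2$ for a large constant $\mu$. The children of the root have expected total weight at most $e^{\mu J}/0.49$.

Each delayed vertex has at most one offcut, which is born after it. Hence the birth times $x_i$ of the offcuts satisfy
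$$\mathbb E\sum_ie^{-0.49x_i}\le e^{CJ}.$$

Now put the offcuts into the pool by Lemma 2.3. The new tree and the new pool are jointly within distance $\delta+e^{CJ-0.49x}$ of $P_{L-x-\rho}\otimes Q$. A maximal coupling with this law completes the proof. ∎

## 5 Hiding the root among decoys

**Proposition 5.1.** Let $b\ge2$. Suppose that either $a$ and $b$ are fixed, or $a=0$ and $b=(\log n)^{o(1)}$. Then, for fixed $\varepsilon\in(0,1)$,
$$\log K_n(a,b,\varepsilon)\ge(1-o(1))\Delta J_n(\Delta).$$

The adversary makes the root look younger and many later vertices look older, until they cannot be told apart.

*Proof.* Fix $\sigma$ close to $1$, and fix small $\eta,\gamma>0$. Put
$$L=\tfrac12\log n,\qquad J=\lfloor\sigma J_n(\Delta)\rfloor,\qquad M=C_1(J+\log\Delta),\qquad\delta=e^{-M}.$$
The constant $C_1$ is large. In the first case it may depend on $a$ and $b$. Let $s$ be the largest odd integer with $s+1\le\sigma\Delta J$.

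We have $J\to\infty$, $2^JM=o(\log L)$ and $M+s=L^{o(1)}$. So for large $n$, condition (4.1) holds for all $x\le M+s+1$.

Let $T$ consist of independent Yule trees $Y$ and $B$, both born at time $0$ and observed at time $L$, with their roots joined. Root $T$ at the root of $Y$. This is a Yule tree observed $L$ time units after its second vertex is born. Thus Lemma 2.1 applies, and $\mathbb P(|T|\le n)\to1$.

Construct the skeleton and the pool of $B$. Call the detached trees of class $s$ *decoys*, and let $A$ be their number. Since $s$ is odd, the decoys are not in the pool. For a large constant $k_0$ and large $n$, with probability at least $1-\gamma$ the skeleton is $k_0$-regular and
$$e^{(1-3\eta)s}\le A\le e^{2s}.$$
Condition on such a skeleton and such a value of $A$.

**Step 1: cutting.** Delete the edge between $Y$ and $B$, and the edges from the skeleton to all detached trees. From now on, sites serve only to index the pool. Cut the debris from $Y$ and from each decoy, using the parameter $M$ in Section 2.2.

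**Step 2: changing ages.** Let $\alpha=\sigma aJ$, and let $U$ be an independent uniform variable on $[s,s+1)$. For large $n$, we have $0\le U-\alpha\le\sigma bJ$.

Apply Proposition 4.1 to each crown of $Y$, $b$ times, with $\rho=(U-\alpha)/b$. Then apply it in reverse to each crown of each decoy, $a$ times, with $\rho=\sigma J$. A reverse application takes trees from the pool and attaches them by a matching.

These operations give an $(a,b)$-corruption. Step 1 deletes at most two edges at a core vertex and at most one at any other vertex. It does not touch the non-root vertices of crowns. Step 2 does not touch the cores. Each vertex is involved in at most $b$ deleted matchings and at most $a$ inserted matchings in Step 2. A vertex that loses an edge in Step 1 loses none in Step 2.

Every application has $x\ge M$. By Lemma 2.2, the probability that some application fails is at most
$$C\Delta A_0e^{0.47M}\big(2e^{-M}+e^{CJ-0.49M}\big).$$
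Here $A_0=1$ if $a=0$, and $A_0=e^{2s}+1$ otherwise. In the latter case $s=O(J)$. The bound is therefore $o(1)$ if $C_1$ is large. In case of failure, the adversary leaves $T$ unchanged.

**Step 3: the observed graph.** Up to an event of probability $o(1)$, the observed graph is the disjoint union of the following independent parts:

- the skeleton and the remaining detached trees of odd class;
- the trees of a pool with law $Q$;
- pairs $(Z_i,\mathscr D_i)$ for $0\le i\le A$, where $Z_i$ is a core with its modified crowns and $\mathscr D_i$ is its debris.

The index $0$ refers to $Y$. The pairs with $i\ge1$ are identically distributed. Also, $Z_0$ has the same law as $Z_1$. Indeed, in both trees the crowns are Yule trees born at time $M-\alpha$ plus a common uniform variable on $[s,s+1)$.

Only the debris still distinguishes the root. The trees of $\mathscr D_0$ are born from time $0$ on, and those of $\mathscr D_1$ from time $s$ on.

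**Step 4: removing the debris.** Fix a finder of size $K\le e^{(1-4\eta)s}$, and choose a constant $k_1\ge k_0+3$. By Lemmas 2.2 and 2.3, erasing the trees of $\mathscr D_0$ born after $k_1$ changes the success probability by at most $Ce^{-0.02k_1}$. This is at most $\gamma$ for large $k_1$.

By Lemma 2.2, there is a constant $m_0$ such that at most $m_0$ trees of $\mathscr D_0$ remain, with probability at least $1-\gamma$. By (2.1), the conditional law of each is at most $e^{k_1}P_L$. The success probability is thus at most
$$2\gamma+o(1)+\sum_{m\le m_0}e^{k_1m}q_m,\tag{5.1}$$
where $q_m$ is the success probability when $\mathscr D_0$ is replaced by $m$ independent trees of law $P_L$.

To bound $q_m$, add to that graph a family $\mathscr D_0^*$ such that $(Z_0,\mathscr D_0^*)$ has the law of $(Z_1,\mathscr D_1)$. By Lemmas 2.2 and 2.3, this changes the success probability by $O(e^{-0.49s})$. The $A+1$ pairs are now exchangeable, so their roots are equally likely to be output. Hence
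$$q_m\le\frac K{A+1}+O(e^{-0.49s})=o(1).$$

Removing the conditioning, (5.1) shows that every finder of size $K$ succeeds with probability at most $3\gamma+o(1)$. Take $3\gamma<1-\varepsilon$. Lemma 2.1 gives $K_n(a,b,\varepsilon)\ge e^{(1-4\eta)s}$ for large $n$. Since $s\sim\sigma^2\Delta J_n(\Delta)$, letting $\sigma\uparrow1$ and $\eta\downarrow0$ proves the proposition. ∎

*Proof of Theorems 1.2 and 1.4.* Theorem 1.2 and Theorem 1.4(2) follow from Theorem 1.3 and Proposition 5.1. The upper bound in Theorem 1.4(1) follows from Theorem 1.3 and $K_n\le n$.

For the lower bound, pass to a subsequence on which $J_n(\Delta)$ either tends to infinity or is bounded. In the first case, use $K_n(a,b,\varepsilon)\ge K_n(0,b,\varepsilon)$ and Proposition 5.1.

In the second case $b\to\infty$. Let $k=\min\{n,\lfloor e^{b/2}\rfloor\}$. The maximum degree of $\mathcal T_k$ is $(1+o(1))\log_2k$ in probability [7]. With probability tending to one, the adversary may therefore delete all edges of $\mathcal T_k$. The $k$ remaining rooted trees are exchangeable, so $K_n\ge(1-\varepsilon-o(1))k$. This proves the estimate in (1).

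Finally, $\Delta J_n(\Delta)=o(\log n)$ if and only if $\Delta=o(\log n)$. ∎

## 6 Root finding under inserted edges

In this section we prove Theorem 1.5. We construct many nearly correctly distributed trees with different roots. They differ from one common tree on disjoint sets of vertices, and the adversary presents their union.

Say that $T'$ is a *rewiring* of $T$ if they have the same vertices and both $T\setminus T'$ and $T'\setminus T$ have maximum degree at most two. Let $T(L)$ be a Yule tree with root $o$, observed at time $L$.

**Proposition 6.1.** Let $i\ge1$, $L_0\ge0$ and $\gamma>0$. There are $L>L_0$ and a random rooted tree $T'$, constructed from $T(L)$, its birth times and independent randomness, such that:

1. $T'$ is a rewiring of $T(L)$ that changes no edge at a vertex born by time $L_0$;
2. the law of $T'$ is within distance $\gamma$ of $P_L$;
3. with probability at least $1-\gamma$, the root of $T'$ is the $i$-th child of $o$.

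We first show that arbitrary changes of age are cheap for trees born late. In this section, pool trees remain attached to their sites.

**Lemma 6.2.** Condition on a $k_0$-regular skeleton, and fix $x_j,x_j'\ge k_0+3$ for $j\le m$. There is a coupling of
$$(Y_1,\dots,Y_m,\mathscr P)\sim\bigotimes_jP_{L-x_j}\otimes Q\quad\text{and}\quad(Y_1',\dots,Y_m',\mathscr P')\sim\bigotimes_jP_{L-x_j'}\otimes Q$$
with the following property. The second configuration is a rewiring of the first that preserves the roots and changes no edge at them, except with probability
$$C\sum_j\big(e^{-0.49x_j}+e^{-0.49x_j'}\big)+o(1)$$
as $L\to\infty$. The $o(1)$ term is uniform over $k_0$-regular skeletons.

*Proof.* Take $J\ge1$ with $\sigma J\ge\max_j|x_j-x_j'|$. Let $M$ be large and $\delta=e^{-M}$. Perform the following operations in order.

1. Move the debris of each $Y_j$ into the pool.
2. If $x_j'>x_j$, apply Proposition 4.1 once to each crown of $Y_j$, with $\rho=x_j'-x_j$.
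3. If $x_j'<x_j$, apply it once in reverse to each crown of $Y_j$, with $\rho=x_j-x_j'$.
4. Apply the reverse of the first operation for the birth times $x_j'$.

By Lemmas 2.2 and 2.3, the first and last operations can be realized as couplings with exact product marginals. Their failure probabilities give the stated sum. Once $L$ is large enough for (4.1), the other two operations fail with probability at most
$$Cme^{0.47M}\big(2e^{-M}+e^{CJ-0.49M}\big).$$
This is arbitrarily small for large $M$.

No moved subtree is altered internally, and its root only changes its parent. In net terms, a site loses at most one child and gains at most one. A non-root core vertex loses at most two children and gains at most two. A non-root crown vertex that stays in place loses or gains at most one. The roots of the $Y_j$ and the non-site vertices of the skeleton are untouched. ∎

*Proof of Proposition 6.1.* Let $v$ be the $i$-th child of $o$. Removing the edge $ov$ from the infinite Yule tree leaves two trees, rooted at $o$ and $v$. In each of them, index the vertices by words, so that $wj$ is the $j$-th child of $w$. Let $\phi$ exchange the two vertices that have the same word. Write $|w|$ for the sum of the letters of $w$.

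Choose $D$ so that, with probability close to one, every vertex born by time $L_0$ has $|w|\le D$. Let $N\ge\max\{D+2,i\}$. Let $W$ be the set of words with $|w|\le N$ in which every letter that follows a prefix of sum greater than $D$ is at least $3$. By (2.3),
$$|W|\le C_D\,1.47^N,$$
where $C_D$ depends only on $D$. Let $\mathcal U$ be the set of vertices in the two trees with words in $W$. Together with the edge $ov$, it spans a tree on which $\phi$ is an automorphism.

For $u\in\mathcal U$ with word $w$, call its first $N-|w|$ children *early*. Let $x_u$ be the birth time of the last of them, or that of $u$ if there are none. The *cell* of $u$ consists of $u$, its children born after $x_u$, and their descendants.

The early children of $u$ outside $\mathcal U$ are the roots of its *side trees*. There are at most two side trees at $u$, and there are none if $|w|\le D$. Given the birth times of $v$ and of all early children, the cells and side trees are independent Yule trees. The cell of $u$ is born at time $x_u$.

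Each $x_u$ is at least a sum of $N$ independent standard exponentials. Therefore
$$\mathbb E\sum_{u\in\mathcal U}e^{-0.49x_u}\le2C_D(1.47/1.49)^N\to0\qquad(N\to\infty).\tag{6.1}$$

Build the pool in the side tree with word $(D+1,1)$ below $o$. Its birth time does not depend on $N$. We can thus choose $k_0$, independently of $N$, so that its skeleton is $k_0$-regular with probability close to one.

Next choose $N$ large, and then $L$ large. By (6.1), Lemma 6.2 and dominated convergence, with probability close to one we can change the birth time of the cell of every $u$ from $x_u$ to $x_{\phi(u)}$. After doing so, move the side trees of each $u$ to $\phi(u)$. Root the resulting tree at $v$, and call it $T'$.

Now each $u\in\mathcal U$ carries a cell and side trees with the joint law that those of $\phi(u)$ had originally. Since $\phi$ is an automorphism that exchanges $o$ and $v$, this proves (2) and (3).

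Moving the side trees changes edges only at their roots and at vertices of $\mathcal U$. Lemma 6.2 touches none of these vertices. Each of them loses at most two edges and gains at most two, and no vertex with $|w|\le D$ is touched.

If any step fails, or some $x_u$ exceeds $L$, or a vertex born by time $L_0$ has $|w|>D$, take $T'=T(L)$. This proves (1). ∎

*Proof of Theorem 1.5.* Fix $m$ and $\gamma$, and put $L_0=0$. Apply Proposition 6.1 successively for $i=1,\dots,m$. This gives times $L_1<\dots<L_m$ and rewirings of $T(L_i)$ that touch only vertices born in $(L_{i-1},L_i]$.

Let $T$ be the Yule tree stopped at $n$ vertices. With probability tending to one, it contains $T(L_m)$. Extend the $i$-th rewiring to a tree $T_i$ by giving each later vertex its parent in $T$. These parent choices are uniform and independent of that rewiring. So the law of $T_i$ is within distance $\gamma+o(1)$ of that of $\mathcal T_n$.

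Let $H=T_1\cup\dots\cup T_m$. Then
$$H\setminus T_i\subseteq(T\setminus T_i)\cup\bigcup_{j\ne i}(T_j\setminus T).$$
The graphs on the right have maximum degree at most two and cover disjoint sets of vertices. Hence $H$ is a $(2,0)$-corruption of every $T_i$.

For each $i$, the conditional law of $H$ given the rooted tree $T_i$ defines an adversary. Consider a finder whose error is at most $\varepsilon$ against all adversaries. On input $H$, it outputs the root of $T_i$ with probability at least $1-\varepsilon-\gamma-o(1)$.

With probability at least $1-\gamma-o(1)$, this root is the $i$-th child of $o$. These children are distinct. Summing over $i$ gives
$$K_n(2,0,\varepsilon)\ge m\,(1-\varepsilon-2\gamma-o(1)).$$
Since $m$ and $\gamma$ are arbitrary, the theorem follows. ∎

## 7 A discussion of adversarial root finding

Theorem 1.5 shows that the exchangeability step of [8] cannot be replaced by a degree bound. Theorem 1.3 shows that little is lost without it. For a fixed budget, $(\log\log n)^{O(1)}$ candidates suffice with no model for the errors at all. Three questions remain open.

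**Budget one.** The pool can absorb $o(e^{t/2})$ subtrees born near time $t$. Cutting two children of each vertex gives a core with growth exponent below $0.47$, which is enough. Cutting only the first child gives the exponent $(\sqrt5-1)/2$, which is not. We expect that an adversarial matching also rules out bounded confidence sets, but our argument does not show it.

**Insertions only.** For fixed $a\ge2$, we know that $K_n(a,0,\varepsilon)$ tends to infinity and is $O((\log\log n)^{a/\log2})$. Its true rate is open. The extra difficulty is that one graph of small excess degree must contain all the competing trees.

**Finer asymptotics.** For fixed $a$, $b$ and $\varepsilon$, Theorem 1.3 has no $o(1)$ term in the exponent. It would be interesting to know whether it is sharp up to a constant factor when $b\ge2$.
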